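\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prp}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\Row}{\mathrm{Row}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{Aggregation of Evolutionary Game Dynamics under a Single Game:\\ Sharp Exponents for Generic Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An evolutionary game on a weighted network can be aggregated when the players in each class of a partition keep a common strategy. Wang and Wu proved that, under myopic best response, this happens for \emph{all} games exactly when the players in a class divide their edge weight among the classes in the same proportions. We show when \emph{one} game already forces this condition. For almost every game with $k\ge3$ strategies and no dominant strategy, it is necessary and sufficient on every integer-weighted network whose degrees are at least $KW^{k/(k-2)+\varepsilon}$. Here $W$ bounds the weight between a player and a class, and $K$ depends only on the game and on $\varepsilon>0$. No game with $k$ strategies admits an exponent below $k/(k-2)$. For the same games and real weights, if no class receives more than a fraction $\mu$ of a player's weight, the largest possible violation of the condition at that player is $\mu^{k-1+o(1)}$ as $\mu\to0$. This extends a known linear bound for two strategies. We also find the exponents for all games with algebraic payoffs and no dominant strategy.

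\medskip\noindent\textbf{Key Words:} Aggregation, backward equivalence, Diophantine approximation, evolutionary games, weighted networks.
\end{abstract}

\section{Introduction}
Evolutionary games on networks go back to Nowak and May \cite{NM}. With $n$ players and $k$ strategies, the semi-tensor product turns such a game into a linear system of dimension $k^n$ \cite{CHQX}. If the players fall into $M$ classes whose members always act alike, the dimension drops to $k^M$. A partition with this property is called a backward equivalence. Wang and Wu \cite[Theorem 4.1]{WW} characterized these partitions for weighted networked evolutionary games (WNEGs) under myopic best response: any two players of a class must give the same share of their edge weight to each class. We call this the \emph{equal-share condition}.

The necessity part of that theorem concerns all games at once. Its proof starts from a network that violates the condition and then selects a payoff matrix that separates two players. The characterization of robust synchrony in coupled cell networks has the same form \cite{SGP,AD}. In an application the payoff matrix is given, and these theorems do not say whether the given game admits further aggregations. For a given Boolean network, backward equivalences can be computed by partition refinement \cite{ALTTV}, but this yields no condition on the edge weights.

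The closest result for a single game comes from voting theory. Kurz \cite{Kurz}, following Kurz, Napel and Nohn \cite{KNN}, proved that the normalized weight vectors representing a weighted voting game with relative quota $q$ and largest relative weight $\mu$ form a set of $\ell_1$-diameter at most $4\mu/\min\{q,1-q\}$. He also showed that this order is optimal. A best response between two strategies is a weighted vote, so a two-strategy game without a dominant strategy forces equal shares up to an error of order $\mu$. Equivalent weights for several alternatives are enumerated for particular voting rules in \cite{KMN}.

We show that each further strategy of a generic game gains one more power of $\mu$. From three strategies on, the gain is enough to remove the error on integer-weighted networks of large degree. The paper makes three contributions.
\begin{enumerate}
\item[(i)] For almost every game with $k\ge3$ strategies and no dominant strategy, the equal-share condition is necessary and sufficient for backward equivalence under that one game, provided that the weights are integers and the degrees are at least $KW^{k/(k-2)+\varepsilon}$. Here $W$ bounds the weight between a player and a class (Theorem \ref{main}).
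\item[(ii)] For the same games and real weights, a backward equivalence satisfies the condition up to an error $O(\mu^{k-1-\varepsilon})$, where $\mu$ bounds the shares. For algebraic payoffs without a dominant strategy, an explicit rank takes the place of $k-1$ (Theorem \ref{stab}).
\item[(iii)] Apart from the $\varepsilon$, no game improves these exponents (Theorem \ref{sharp}). We also identify the families of games that force the condition on all networks. This recovers the theorem of \cite{WW} and shows that a single game needs some hypothesis on the network (Proposition \ref{family}).
\end{enumerate}

Section 2 fixes notation and recalls two classical tools. Section 3 states the problem. Section 4 presents the main results, and Section 5 shows that they are sharp. Section 6 concludes. The longer proofs are in the Appendix.

\section{Preliminaries}
We use the following notation.
\begin{itemize}
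\item $\mathcal D_k=\{1,\dots,k\}$, and $\delta_k^q$ is the $q$-th unit vector of $\R^k$.
\item $\Sigma_k$ is the set of probability vectors in $\R^k$.
\item $\Row_\xi(C)$ is the $\xi$-th row of a matrix $C$.
\item For $e\in\R^M$ and an index set $R$, $e(R)=\sum_{h\in R}e(h)$ and $|e|(R)=\sum_{h\in R}|e(h)|$.
\item For $S,T\subseteq\R$, $S+T$ is the sumset, and $S\succeq T$ means that $S$ contains a translate of $T$. This relation is transitive, and it is preserved when the same set is added to both sides.
\item ``Almost every'' refers to Lebesgue measure.
\end{itemize}

A vector $\alpha\in\R^s$ has \emph{type} $\eta\ge0$ if there is $\kappa>0$ such that
\begin{equation}\label{type}
|z_0+\alpha\cdot z|\ge\kappa\|z\|_\infty^{-s-\eta}\qquad\text{for all }z_0\in\Z,\ z\in\Z^s\setminus\{0\}.
\end{equation}

\begin{lem}[Khintchine, Schmidt, Perron; see \cite{Schmidt}]\label{dio}
Almost every $\alpha\in\R^s$ has type $\eta$ for all $\eta>0$. So does every $\alpha$ with algebraic entries such that $1,\alpha_1,\dots,\alpha_s$ are linearly independent over $\Q$. If these numbers form a basis of a real number field, then $\alpha$ has type $0$.
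\end{lem}

The next statement follows directly from Minkowski's theorem on successive minima.

\begin{lem}[see \cite{Cassels}]\label{mink}
Let $\mathcal K=-\mathcal K\subset\R^r$ be a compact convex set of volume $V>0$ that contains no nonzero integer point. Then $(2^r/V)\mathcal K$ contains $r$ linearly independent integer points.
\end{lem}

\section{Problem formulation}
We work in the model of \cite{WW}.

\begin{definition}
A WNEG has players $N=\{1,\dots,n\}$, edge weights $a_{ij}=a_{ji}\ge0$ with degrees $d_i=\sum_l a_{li}>0$, and a real $k\times k$ payoff matrix $C$ with $k\ge2$, which we call the game. The strategies $x_i(t)\in\mathcal D_k$ evolve by
\[
x_i(t+1)=\beta_C\Big(\sum_{l\in N}\frac{a_{li}}{d_i}\,\delta_k^{x_l(t)}\Big),\qquad
\beta_C(p)=\min\operatorname*{arg\,max}_{\xi\in\mathcal D_k}\ \Row_\xi(C)\,p .
\]
A strategy is \emph{dominant} if its row is entrywise at least every other row.
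\end{definition}

\begin{definition}
A partition $\cH=\{H_1,\dots,H_M\}$ of $N$ is a \emph{$C$-backward equivalence} if, under the game $C$, every initial profile that is constant on each class remains constant on each class at all times.
\end{definition}

For a player $i$ put
\[
u_i(h)=\sum_{l\in H_h}a_{li},\qquad W_i=\max_h u_i(h),\qquad w_i=u_i/d_i\in\Sigma_M .
\]
We call $w_i$ the share vector of $i$. In an unweighted network, $W_i$ is at most the size of the largest class. The equal-share condition is
\begin{equation}\tag{E}\label{E}
w_i=w_j\quad\text{whenever $i$ and $j$ belong to the same class.}
\end{equation}
With the quantifiers used in its proof, the theorem of \cite{WW} states that $\cH$ is a $C$-backward equivalence for every $C$ if and only if \eqref{E} holds.

For $w\in\Sigma_M$ and $y\in\mathcal D_k^M$ let $P(w,y)=\sum_h w(h)\delta_k^{y_h}$. Write $w\sim_C w'$ if $\beta_C(P(w,y))=\beta_C(P(w',y))$ for all $y$. When each class $H_h$ plays $y_h$, player $i$ moves to $\beta_C(P(w_i,y))$. Induction on time therefore gives
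\begin{equation}\label{local}
\cH\text{ is a $C$-backward equivalence}\iff w_i\sim_C w_j\text{ for all $i,j$ in a common class.}
\end{equation}
In particular, \eqref{E} is sufficient for every game.

\begin{definition}
For $0<\mu\le1$, the \emph{tolerance} of $C$ is
\[
\tau_C(\mu)=\sup\{\|w-w'\|_1:\ M\ge1,\ w,w'\in\Sigma_M,\ w\sim_C w',\ \|w\|_\infty\le\mu\}.
\]
\end{definition}

Every pair $w,w'$ occurs in a network, up to coordinates where both vanish: take one class $\{i,j\}$ and join $i$ and $j$ to singleton classes with weights $w(h)$ and $w'(h)$. So $\tau_C(\mu)$ is the supremum of the violations of \eqref{E} in $C$-backward equivalences, at players whose shares are at most $\mu$.

\medskip\noindent\textbf{Question:} For one given game $C$, how large is $\tau_C(\mu)$, and on which networks is \eqref{E} necessary?

\section{Aggregation of the WNEG under one game}
We first attach a rank to a game and state the main theorems in terms of it. We then allow external control players.

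\subsection{Backward equivalence}
\begin{definition}\label{switch}
A vector $c\in\R^k$ with $\max_q c_q-\min_q c_q=1$ is a \emph{switching vector} of $C$ with \emph{radius} $\rho>0$ if there are strategies $\xi\ne\chi$ and a point $p\in\Sigma_k$ such that
\begin{enumerate}
\item[i)] $c$ is a positive multiple of $\Row_\xi(C)-\Row_\chi(C)$, $c\cdot p=0$, and $\min_q p_q\ge\rho$;
\item[ii)] every $p'\in\Sigma_k$ with $\|p'-p\|_1\le\rho$ has $\beta_C(p')=\xi$ if $c\cdot p'>0$, and $\beta_C(p')=\chi$ if $c\cdot p'<0$.
\end{enumerate}
\end{definition}

Thus a switching vector is normal to a wall between two best-response regions. Its entries take both signs, so $\|c\|_\infty\le1$. The set
\[
B(c)=\{c_q-\min c:\ q\in\mathcal D_k\}\subset[0,1]
\]
contains $0$ and $1$. Its span over $\Q$ therefore has dimension between $1$ and $k-1$.

\begin{definition}
Let $C$ have no dominant strategy. Its \emph{rank} $r$ is the largest dimension of the $\Q$-span of $B(c)$ over all switching vectors $c$. The game is \emph{Diophantine} if, for some switching vector $c$, some $\alpha\in B(c)^{r-1}$ has type $\eta$ for all $\eta>0$. It is \emph{strongly Diophantine} if $\alpha$ can be chosen of type $0$. Games of rank one count as strongly Diophantine.
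\end{definition}

\begin{lem}\label{games}
Among the games with $k$ strategies and no dominant strategy:
\begin{enumerate}
\item[i)] every game has a switching vector, so its rank is defined;
\item[ii)] almost every game is Diophantine of rank $k-1$;
\item[iii)] every game with algebraic payoffs is Diophantine, and it is strongly Diophantine if the payoffs lie in a real number field whose degree equals the rank.
\end{enumerate}
\end{lem}

Our main result replaces ``every game'' in the theorem of \cite{WW} by one game.

\begin{theorem}\label{main}
Let $C$ be a Diophantine game of rank $r\ge2$ with no dominant strategy, and let $\varepsilon>0$. There is a constant $K=K(C,\varepsilon)$ with the following property. Suppose that the edge weights are integers and that
\begin{equation}\label{degree}
d_i\ge K\,W_i^{\frac{r+1}{r-1}+\varepsilon}
\end{equation}
for every player $i$ whose class is not a singleton. Then $\cH$ is a $C$-backward equivalence if and only if \eqref{E} holds. If $C$ is strongly Diophantine, one may take $\varepsilon=0$.

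In particular, for $k\ge3$ and almost every game with no dominant strategy, the conclusion holds with the exponent $k/(k-2)+\varepsilon$.
\end{theorem}

On these networks, an aggregation that is valid for $C$ is valid for all games. For almost every such $C$, the theorem covers every unweighted network of sufficiently large minimum degree $d$ and every partition into classes of size at most $d^{1-2/k-\varepsilon}$.

Theorem \ref{main} rests on the following estimate, which allows real weights and arbitrary degrees.

\begin{theorem}\label{stab}
Let $C$ have no dominant strategy and rank $r$. The following bounds hold for $0<\mu\le1$.
\begin{enumerate}
\item[i)] $\tau_C(\mu)\le K(C)\,\mu$.
\item[ii)] If $C$ is Diophantine, then $\tau_C(\mu)\le K(C,\varepsilon)\,\mu^{r-\varepsilon}$ for every $\varepsilon>0$.
\item[iii)] If $C$ is strongly Diophantine, then $\tau_C(\mu)\le K(C)\,\mu^{r}$.
\end{enumerate}
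\end{theorem}

For $k=2$ this is the bound of \cite{Kurz}, up to the constant. The full proofs are in the Appendix; we outline them here.

Let $w\sim_C w'$ and let $c$ be a switching vector. As in \cite{Kurz}, we look for a profile $y$ that puts $w$ just on one side of the wall and pushes $w'$ toward the other side. We arrange that
\[
-2\zeta\le c\cdot P(w,y)<0,\qquad c\cdot P(w',y)-c\cdot P(w,y)\ge\frac\rho8\|w-w'\|_1 .
\]
The two best responses agree, so $\|w-w'\|_1\le16\zeta/\rho$. The task is to make $\zeta$ small.

Changing one class at a time gives $\zeta$ of order $\mu$. If about $1/\mu$ classes had the same share, Diophantine approximation of the entries of $c$ would give $\zeta$ of order $\mu^{r-\varepsilon}$. The shares are arbitrary real numbers, however, and they may depend on $c$. Lemma \ref{tune} shows that the same precision is always attainable. It treats a cluster of nearly equal shares as equal, and corrects the resulting error recursively with differences of the other shares.

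Finally, with integer weights, two distinct share vectors with $d_i\ge d_j$ are at distance at least $1/(2W_id_i)$. Under \eqref{degree} this exceeds the tolerance, which gives Theorem \ref{main}.

Games with rational payoffs and no dominant strategy have rank one. They still force \eqref{E} at large degrees when $W_i$ is small compared with the square root of a denominator.

\begin{prp}\label{rational}
Let $c$ be a switching vector of $C$ with radius $\rho$. Suppose that $B(c)\subset\Q$, with least common denominator $Q$. There is $D_0=D_0(C)$ such that the following holds. If the edge weights are integers and every player in a non-singleton class has $d_i\ge D_0$ and $W_i\le\sqrt{\rho Q}/12$, then $\cH$ is a $C$-backward equivalence if and only if \eqref{E} holds.
\end{prp}

\subsection{Control via the aggregated network}
As in \cite{WW}, attach external control players to the network. Divide them into groups, and let each group play a common, freely chosen strategy at each time. Append to $u_i$ the weights from player $i$ to these groups, and compute $d_i$, $W_i$ and $w_i$ from the extended vector. Equal extended shares are sufficient for aggregation \cite[Proposition 4.3]{WW}. We obtain a converse.

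\begin{prp}
Suppose that the hypotheses of Theorem \ref{main} hold for the extended vectors. Then the classes stay synchronized under $C$, for all class-constant initial profiles and all control sequences, if and only if the extended share vectors satisfy \eqref{E}.
\end{prp}

\begin{proof}
The strategies of the classes and groups at time $0$ are arbitrary, so \eqref{local} holds for the extended vectors. The proof of Theorem \ref{main} uses only \eqref{local} and the two integer vectors $u_i$ and $u_j$. It therefore applies unchanged.
\end{proof}

\section{Sharpness of the criterion}
This section shows that the exponents are optimal and that the hypotheses on dominance, rank, integrality and degree cannot be dropped.

\subsection{Optimality of the exponents}
\begin{theorem}\label{sharp}
Let $C$ have no dominant strategy and rank $r$. There is $\kappa=\kappa(C)>0$ such that:
\begin{enumerate}
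\item[i)] $\tau_C(\mu)\ge\kappa\mu^r$ for $0<\mu\le1$.
\item[ii)] If $r\ge2$, then for every large $W$ there is an unweighted network of minimum degree at least $\kappa W^{(r+1)/(r-1)}$ with a $C$-backward equivalence that has classes of size at most $W$ and violates \eqref{E}.
\item[iii)] If $r=1$, such networks exist with one fixed $W$ and arbitrarily large minimum degree.
\end{enumerate}
The conclusion of iii) also holds for games with a dominant strategy.
\end{theorem}

\begin{proof}
For $m\ge1$ and $0<t<1$ let $w^t=(1,\dots,1,t)/(m+t)\in\Sigma_{m+1}$. Given $y\in\mathcal D_k^{m+1}$, let $\nu\in\Z^k$ count the strategies among $y_1,\dots,y_m$, and let $q=y_{m+1}$. For a switching vector $c$,
\[
(m+t)\,c\cdot P(w^t,y)=c\cdot\nu+tc_q .
\]
Let $F_m$ be the set of all numbers $-c\cdot\nu/c_q\in(0,1)$ that arise in this way with $c_q\neq0$. As $t$ ranges over a component of $(0,1)\setminus F_m$, the point $P(w^t,y)$ is fixed or traces an open segment, and every $c\cdot P(w^t,y)$ has constant sign. By Lemma \ref{cells}, $w^t\sim_C w^{t'}$ whenever $t$ and $t'$ lie in the same component.

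We next bound $|F_m|$. A point of $F_m$ requires $|c\cdot\nu|<1$. The number $c\cdot\nu-m\min c$ lies in the group generated by $B(c)$, which is free abelian of rank at most $r$. Its coordinates in a fixed basis are integers of size $O(m)$. Once all but one of them are chosen, the inequality $|c\cdot\nu|<1$ leaves $O(1)$ choices for the last. There are at most $k^2$ switching vectors and $k$ values of $q$. Hence $|F_m|=O(m^{r-1})$, with a constant depending only on $C$. If $C$ has a dominant strategy, then $\beta_C$ is constant in the interior of $\Sigma_k$, so there is no switching vector and $F_m=\emptyset$.

For i), take $m=\lceil1/\mu\rceil$, so that $\|w^t\|_\infty\le\mu$. Some component has length at least $1/(|F_m|+1)$. The claim follows from
\[
\|w^t-w^{t'}\|_1=\frac{2m|t-t'|}{(m+t)(m+t')}\ge\frac{|t-t'|}{2m}.
\]

For the remaining claims put $V=\lfloor W/2\rfloor$. The number of rationals in $(0,1)$ with denominator at most $V$ is asymptotic to $3V^2/\pi^2$, so it is at least $V^2/4$ for large $V$. Suppose that
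\begin{equation}\label{pigeon}
V^2/4>2|F_m|+1 .
\end{equation}
Then two distinct such rationals lie in one component. After doubling numerators and denominators as often as needed, write them as $s/g$ and $s'/g'$ with $V/2<g,g'\le V$.

Form a class $H_0=\{i,j\}$, classes $H_1,\dots,H_m$ of size $g+g'$, and a class $H_{m+1}$ of size $s+s'$. Join all players outside $H_0$ to one another. Join $i$ to $g$ players in each of $H_1,\dots,H_m$ and to $s$ players in $H_{m+1}$. Join $j$ to the other players outside $H_0$.

In each class other than $H_0$, all share vectors are equal. Apart from a zero coordinate, the share vectors of $i$ and $j$ are $w^{s/g}$ and $w^{s'/g'}$. So the partition is a $C$-backward equivalence that violates \eqref{E}. Its classes have size at most $W$, and all degrees are at least $mV/2$. If $r\ge2$, then \eqref{pigeon} allows $m$ of order $V^{2/(r-1)}$, which proves ii). In the other cases $|F_m|$ is bounded, and one $V$ satisfies \eqref{pigeon} for all $m$.
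\end{proof}

Since $r\le k-1$, no game with $k\ge3$ strategies admits an exponent below $k/(k-2)$ in \eqref{degree}. Theorems \ref{stab} and \ref{sharp} together give
\[
\tau_C(\mu)=\mu^{r+o(1)}\qquad(\mu\to0)
\]
for every Diophantine game. Since $\tau_C(\mu)>0$, no bound on the shares makes \eqref{E} necessary for real weights.

\subsection{Dominant strategies and families of games}
Games with a dominant strategy have a simple exact criterion on all networks.

\begin{prp}
Let $C$ have a dominant strategy. If $\beta_C$ is constant, every partition is a $C$-backward equivalence. Otherwise $\cH$ is a $C$-backward equivalence if and only if any two players of a class have neighbors in the same classes.
\end{prp}

\begin{proof}
The constant case is immediate. Let $Z_\xi$ be the set of columns in which row $\xi$ agrees with a dominant row. Then $\beta_C(p)$ is the least $\xi$ such that $Z_\xi$ contains the support of $p$. So share vectors with the same support are related by $\sim_C$.

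Conversely, let $\xi$ be least with $Z_\xi\ne\emptyset$. As $\beta_C$ is not constant, there are $q\in Z_\xi$ and $q'\notin Z_\xi$. If $w(h)>0=w'(h)$, let class $h$ play $q'$ and all other classes play $q$. The response is $\xi$ for $w'$ and differs from $\xi$ for $w$.
\end{proof}

Call $t\in(0,1)$ a \emph{breakpoint} of $C$ if, for some $q,q'$, the function $s\mapsto\beta_C(s\delta_k^q+(1-s)\delta_k^{q'})$ is not locally constant at $t$. The level sets of $\beta_C$ are convex, so each game has finitely many breakpoints.

\begin{prp}\label{family}
For a family $\mathcal G$ of games, the following are equivalent.
\begin{enumerate}
\item[i)] On every network, every partition that is a $C$-backward equivalence for all $C\in\mathcal G$ satisfies \eqref{E}.
\item[ii)] The breakpoints of the games in $\mathcal G$ are dense in $(0,1)$.
\end{enumerate}
\end{prp}

\begin{proof}
Assume ii), and let $w_i(h)<w_j(h)$. Choose a breakpoint strictly between these numbers, together with its game and its strategies $q,q'$. Let class $h$ play $q$ and all other classes play $q'$. Since the level sets of $\beta_C$ are convex, $i$ and $j$ respond differently. This proves i).

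If ii) fails, choose $t\ne t'$ in an open interval without breakpoints. Then $(t,1-t)\sim_C(t',1-t')$ for all $C\in\mathcal G$, and this pair occurs in a network.
\end{proof}

The game $\mathrm{diag}(1-t,t,0,\dots,0)$ has the breakpoint $t$, so the proposition contains the necessity theorem of \cite{WW}. It also shows that no finite family of games works on all networks.

\subsection{An example}
Consider the coordination games $C_\theta=\mathrm{diag}(1,\theta,1)$ and two players of one class with $u_i=(3,\dots,3,1)$ and $u_j=(3,\dots,3,2)$, each having $m$ entries equal to $3$.

For $\theta=1$, the last class can only break ties, and it breaks them in the same way for both players. Thus $w_i\sim_{C_1}w_j$ for every $m$, although $w_i\ne w_j$. The game has rank one, and its tolerance has order $\mu$.

For $\theta=\sqrt2$, the vector $c=(1,-\sqrt2,0)/(1+\sqrt2)$ is a switching vector, and $B(c)=\{0,2-\sqrt2,1\}$. The game is strongly Diophantine of rank two. Its tolerance has order exactly $\mu^2$. With integer weights it forces \eqref{E} when $d_i\ge KW_i^3$, and this is optimal up to the constant. In particular, it separates $i$ from $j$ for all large $m$.

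For the decimal $\theta=1.414213$, the point $p$ proportional to $(\theta,1,1/2)$ gives a switching vector of radius $1/6$ with $Q=2414213$. By Proposition \ref{rational}, this rational game forces \eqref{E} on all unweighted networks of large minimum degree when each class has at most $52$ players.

\section{Conclusion}
Wang and Wu \cite{WW} showed that equal shares are necessary for an aggregation that serves all games. We have shown that they are necessary for one generic game with at least three strategies and no dominant strategy, on integer-weighted networks satisfying \eqref{degree}. On these networks, knowing the game permits no further aggregation by backward equivalence. Compared with the two-strategy bound of \cite{Kurz}, the error for real weights falls from order $\mu$ to $\mu^{k-1+o(1)}$.

The results have limits. Condition \eqref{degree} requires the players to spread their weight over many classes, and Theorem \ref{sharp} shows that this cannot be avoided. For two strategies, no condition of the form \eqref{degree} suffices. The constants for general algebraic payoffs come from Schmidt's theorem and are not effective. For games that are not Diophantine, we only place the tolerance between the orders $\mu^r$ and $\mu$.

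\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Best-response regions}
A \emph{cell} is a nonempty set obtained from the relative interior of $\Sigma_k$ by prescribing a strict sign of $c\cdot p$ for every switching vector $c$. If there is no switching vector, the whole interior is one cell.

\begin{lem}\label{cells}
For any game and any cell, some strategy is optimal throughout the closure of the cell. If $J\subset\Sigma_k$ is an open segment on which $c\cdot p$ has constant sign (positive, negative or zero) for every switching vector $c$, then $\beta_C$ is constant on $J$.
\end{lem}

\begin{proof}
Ignore every row that repeats an earlier row; this does not change $\beta_C$. Two distinct rows give equal payoffs on a hyperplane of the affine hull of $\Sigma_k$, or nowhere. Call an interior point generic if it lies on none of these hyperplanes. At generic points the optimal strategy is unique and locally constant.

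A cell $U$ is convex and relatively open. After a small perturbation, any two generic points of $U$ are joined by a segment that meets the hyperplanes one at a time. Suppose that the optimal strategy changes from $\xi$ to $\chi$ at a point $p$ of this segment. Both are optimal at $p$, so the only hyperplane through $p$ is the one on which $\xi$ and $\chi$ tie. Near $p$, its two sides consist of generic points, with best responses $\xi$ and $\chi$. The vector $\Row_\xi(C)-\Row_\chi(C)$ is nonzero and orthogonal to $p$, so it is not constant. After normalization it is a switching vector that vanishes at $p\in U$, a contradiction. Hence one strategy is optimal at all generic points of $U$, and by continuity on $\overline U$.

Now fix a generic point $p^*$. For $p\in J$ and small $s>0$, the point $(1-s)p+sp^*$ is interior. Its product with a switching vector $c$ has the sign of $c\cdot p$ if this is nonzero, and the sign of $c\cdot p^*$ otherwise. So $J$ lies in the closure of one cell, and one strategy $\xi$ is optimal on all of $J$. For each $\chi$, the payoff of $\xi$ minus that of $\chi$ is affine and nonnegative on the open segment $J$. It therefore vanishes everywhere on $J$ or nowhere on $J$. The set of optimal strategies is thus constant on $J$.
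\end{proof}

\begin{proof}[Proof of Lemma \ref{games}]
i) If there is no switching vector, Lemma \ref{cells} gives a strategy that is optimal on all of $\Sigma_k$. Such a strategy is dominant.

ii) The case $k=2$ is trivial. For $k\ge3$ fix $\xi\ne\chi$ and $q^+\ne q^-$, and let $c=\Row_\xi(C)-\Row_\chi(C)$. For almost every $C$ we have $c_{q^+}\neq c_{q^-}$. Put
\[
\alpha=\Big(\frac{c_q-c_{q^-}}{c_{q^+}-c_{q^-}}\Big)_{q\ne q^\pm}\in\R^{k-2}.
\]
With all other entries of $C$ fixed, $\alpha$ is an invertible affine function of the entries of row $\xi$ in the columns $q\ne q^\pm$. By Lemma \ref{dio} and Fubini's theorem, for almost every $C$ these finitely many vectors $\alpha$ have type $\eta$ for all $\eta>0$. For every switching vector, the set $B$ consists of $0$, $1$ and the entries of one such $\alpha$. By \eqref{type} its span has dimension $k-1$.

iii) Take a switching vector $c$ that attains the rank. Extend $1$ to a basis of the span of $B(c)$ by elements of $B(c)$, and apply Lemma \ref{dio}. If the payoffs lie in a field of degree $r$, this is a basis of that field.
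\end{proof}

\subsection{Dense sumsets}
Let $B\subset[0,1]$ be finite with $0,1\in B$, and let $\omega\ge0$ and $0\le\gamma\le1$. Call $B$ \emph{$(\omega,\gamma)$-fine} if there is $K_0\ge1$ such that for every $\ell\ge1$ some $b_1,\dots,b_\ell\in B$ satisfy
\begin{equation}\label{fine}
\{0,b_1\}+\dots+\{0,b_\ell\}+[0,K_0\ell^{-\omega}+\gamma]\succeq[0,1].
\end{equation}
By enlarging $K_0$, it suffices to check \eqref{fine} for large $\ell$. Every $B$ is $(0,0)$-fine.

\begin{lem}\label{transfer}
\begin{enumerate}
\item[i)] If $r\ge2$ and $\alpha\in B^{r-1}$ has type $\eta$, then $B$ is $\big(\frac{r-1}{1+\eta},0\big)$-fine.
\item[ii)] If $B\subset\Q$ has least common denominator $Q$, then $B$ is $(1,1/Q)$-fine.
\end{enumerate}
\end{lem}

\begin{proof}
The sum of $2Y$ copies of $\{0,b\}$ is a translate of $\{zb:z\in\Z,\ |z|\le Y\}$. We use this in both parts.

i) This is the classical transference argument \cite{Cassels}. Take $\kappa\le1$ in \eqref{type}. For $X\ge1$, the set
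\[
\mathcal K=\Big\{(z_0,z)\in\R\times\R^{r-1}:\ \|z\|_\infty\le X,\ |z_0+\alpha\cdot z|\le\tfrac\kappa2X^{-(r-1)-\eta}\Big\}
\]
has volume $2^{r-1}\kappa X^{-\eta}$ and contains no nonzero integer point. By Lemma \ref{mink}, $(2X^\eta/\kappa)\mathcal K$ contains $r$ independent integer points. For $t\in[0,1]$, express $(t,0)$ in terms of these points and round the coefficients. This gives an integer point $(z_0,z)$ with
\[
\|z\|_\infty\le rX^{1+\eta}/\kappa,\qquad |z_0+\alpha\cdot z-t|\le\tfrac r2X^{-(r-1)}.
\]
All its coordinates, including $z_0$, are at most $K'X^{1+\eta}$ in absolute value, where $K'=K'(r,\kappa)$.

For large $\ell$ put $Y=\lfloor\ell/(2r)\rfloor$ and $X=(Y/K')^{1/(1+\eta)}$. List each of $1,\alpha_1,\dots,\alpha_{r-1}$ exactly $2Y$ times, and fill the list with zeros. Then \eqref{fine} holds with an interval of length $rX^{-(r-1)}=O(\ell^{-(r-1)/(1+\eta)})$.

ii) The set $B$ generates the group $\frac1Q\Z$. So each of $0,\frac1Q,\dots,1$ is an integer combination of the elements of $B$, with coefficients bounded by some $Y$. For $\ell\ge2Y|B|$, list each element $2Y$ times and fill the list with zeros.
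\end{proof}

The next lemma is the main step. It passes from equal multipliers to arbitrary ones with no loss in the exponent. The device of replacing two numbers by their difference is due to Karmarkar and Karp \cite{KK}.

\begin{lem}\label{tune}
Let $B$ be $(\omega,\gamma)$-fine. There is $K_1>0$ with the following property. If $m$ is a power of $16$, $0\le s\le G$, and $x_1,\dots,x_m\in[s,G]$, then some $b_1,\dots,b_m\in B$ satisfy
\[
\sum_{\nu=1}^m\{0,x_\nu b_\nu\}+[0,\zeta]\succeq[0,ms/2],\qquad\text{where }\zeta=G(K_1m^{-\omega}+2\gamma).
\]
\end{lem}

\begin{proof}
Fix a power of two $L\ge32\cdot16^\omega$ and put $K_1=2K_0L^\omega$. We use induction on $m$ and the identity
\begin{equation}\label{extend}
[0,g]+\{0,x\}=[0,g+x]\qquad(0\le x\le g).
\end{equation}
If $m<L$, then $\zeta\ge G$. Take all $b_\nu=1$ and apply \eqref{extend} $m$ times.

Let $m\ge L$, and put $\ell=m/L$, which is an integer. Sort the numbers. Call the first $m/2$ of them small and the others large. The spread of a list is its maximum minus its minimum. Choose $\ell$ large numbers with the least possible spread $s'$, and call them the cluster. Let $g$ be their minimum.

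\emph{Differences.} At least $m/4$ large numbers lie outside the cluster. Sort $m/4$ of them and cut them into $L/8$ consecutive blocks of size $2\ell$. The spreads of the blocks sum to at most $G$, so we can select $L/16$ blocks of spread at most $16G/L$. In each selected block, pair the $\nu$-th number with the $(\nu+\ell)$-th, for $1\le\nu\le\ell$. By the minimality of $s'$, each pair has difference at least $s'$. We obtain $m/16$ disjoint pairs with differences in $[s',16G/L]$.

Apply the induction hypothesis to these differences. Give both members $x\le x'$ of a pair the element $b$ chosen for their difference. Then
\[
\{0,xb\}+\{0,x'b\}\supseteq xb+\{0,(x'-x)b\}.
\]
The interval added in the induction hypothesis has length
\[
\frac{16G}{L}\big(K_1(m/16)^{-\omega}+2\gamma\big)\le\frac{16^{1+\omega}}{L}\,\zeta\le\frac\zeta2 .
\]
Hence the sumset $T_1$ of the paired numbers satisfies
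\begin{equation}\label{T1}
T_1+[0,\zeta/2]\succeq[0,ms'/32]\supseteq[0,\ell s'].
\end{equation}

\emph{The cluster.} Give the cluster the elements $b_1,\dots,b_\ell$ from \eqref{fine}, and let $T_2$ be its sumset. For $x\in[g,g+s']$ and $b\in B$ we have $\{0,xb\}+[-s',0]\supseteq\{0,gb\}$. Therefore
\begin{equation}\label{T2}
T_2+[0,\ell s']\succeq\sum_{\nu=1}^\ell\{0,gb_\nu\}.
\end{equation}
Moreover $g(K_0\ell^{-\omega}+\gamma)\le G(K_0L^\omega m^{-\omega}+\gamma)=\zeta/2$. Combining \eqref{T1}, \eqref{T2} and \eqref{fine} scaled by $g$, we get
\[
T_1+T_2+[0,\zeta]\succeq\sum_{\nu=1}^\ell\{0,gb_\nu\}+[0,\zeta/2]\succeq[0,g].
\]

\emph{The small numbers.} These $m/2$ numbers lie in $[s,g]$. Give each of them $b=1$. By \eqref{extend}, they lengthen the interval by at least $ms/2$. Give all unused numbers $b=0$.
\end{proof}

\subsection{The tolerance bound}
\begin{lem}\label{key}
Let $c$ be a switching vector of $C$ with radius $\rho$, and let $B(c)$ be $(\omega,\gamma)$-fine. There is a constant $K_2$ such that
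\[
\tau_C(\mu)\le K_2\,\mu^{1+\omega}+64\gamma\mu/\rho\qquad(0<\mu\le1).
\]
\end{lem}

\begin{proof}
Since $\tau_C\le2$, we may assume that $\mu$ is small. Let $w\sim_C w'$ with $\|w\|_\infty\le\mu$. Put $e=w'-w$ and $E=\|e\|_1$; the entries of $e$ sum to zero. Take $p,\xi,\chi$ from Definition \ref{switch}, and note that $\rho\le1/2$. Let $v=\delta_k^{q^+}-\delta_k^{q^-}$, where $c$ is largest at $q^+$ and smallest at $q^-$. Then $c\cdot v=1$.

\emph{Step 1: reserving classes.} Let $m$ be the largest power of $16$ not exceeding $\rho/(64\mu)$. Group the indices greedily into disjoint bundles of $w$-weight in $[\mu,2\mu]$, until weight less than $\mu$ remains. There are at least $1/(4\mu)$ bundles. Let $R$ be the union of the $m$ bundles with the smallest $|e|$-weight, and let $R'$ be its complement. Then
\begin{equation}\label{reserve}
w(R)\le2m\mu\le\rho/32,\qquad |e|(R)\le4m\mu E\le\rho E/16 .
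\end{equation}

Let $T$ be the set of values of $\sum_{h\in R}w(h)c_{y_h}$ over all choices of strategies on $R$. A bundle of weight $x$ that plays $q$ contributes $x\min c+x(c_q-\min c)$. Apply Lemma \ref{tune} to the bundle weights, with $s=\mu$ and $G=2\mu$. It gives a real number $z$ such that
\begin{equation}\label{cover}
T+[0,\zeta]\supseteq[z-m\mu/4,\ z+m\mu/4],\qquad\zeta=2\mu(K_1m^{-\omega}+2\gamma)>0.
\end{equation}
As $\mu$ is small, $m$ is large, and so
\begin{equation}\label{room}
2k\mu+\zeta\le m\mu/4\le\rho/256 .
\end{equation}
Since $T\subseteq[-w(R),w(R)]$, we also have $|z|\le w(R)+\zeta\le\rho/16$.

\emph{Step 2: strategies outside $R$.} Consider the polytope of all families $(\pi_h)_{h\in R'}$ with $\pi_h\in\Sigma_k$ and
\begin{equation}\label{poly}
\sum_{h\in R'}w(h)\pi_h=w(R')\,p-zv .
\end{equation}
On it define the linear function $\Phi(\pi)=\sum_{h\in R'}e(h)\,c\cdot\pi_h$.

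Put $\lambda_h=\frac\rho4\operatorname{sgn}e(h)-\bar\lambda$, where $\bar\lambda$ is determined by $\sum_{h\in R'}w(h)\lambda_h=-z$. Then $|\bar\lambda|\le\rho/4+|z|/w(R')\le\rho/2$, so $|\lambda_h|\le\rho$. Hence $\pi_h=p+\lambda_hv$ defines a point of the polytope. Since $|e(R')|=|e(R)|\le|e|(R)$, at this point
\[
\Phi=\frac\rho4|e|(R')-\bar\lambda\,e(R')\ge\frac\rho4E-\frac{3\rho}4|e|(R)\ge\frac\rho4E-|e|(R).
\]

We now round a vertex, as in \cite{LST}. Choose a vertex of the polytope that maximizes $\Phi$. The polytope is given by nonnegativity and $|R'|+k$ equations, so this vertex has at most $|R'|+k$ nonzero coordinates. Thus all but at most $k$ of the $\pi_h$ are unit vectors. Replace each exceptional $\pi_h$ by a unit vector $\delta_k^q$ that maximizes $e(h)c_q$. This does not decrease $\Phi$, and it moves the left side of \eqref{poly} by at most $2k\mu$ in the $\ell_1$-norm. We obtain strategies $(y_h)_{h\in R'}$ with
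\begin{equation}\label{round}
\Big\|\sum_{h\in R'}w(h)\delta_k^{y_h}-w(R')p+zv\Big\|_1\le2k\mu,\qquad
\sum_{h\in R'}e(h)c_{y_h}\ge\frac\rho4E-|e|(R).
\end{equation}

\emph{Step 3: strategies on $R$.} Let $S=\sum_{h\in R'}w(h)c_{y_h}$. By \eqref{round}, $|S+z|\le2k\mu$. By \eqref{room}, the number $-S-\zeta$ then lies in the interval in \eqref{cover}. So we can choose the strategies on $R$ such that
\[
-2\zeta\le c\cdot P(w,y)\le-\zeta<0 .
\]
By \eqref{reserve}, \eqref{room} and \eqref{round}, the resulting profile satisfies
\[
\|P(w,y)-p\|_1\le2k\mu+2|z|+2w(R)\le\rho .
\]
Hence $\beta_C(P(w,y))=\chi$. Since $w\sim_C w'$, the strategy $\chi$ is also optimal at $P(w',y)$, so $c\cdot P(w',y)\le0$. Therefore
\[
2\zeta\ge c\cdot P(w',y)-c\cdot P(w,y)=\sum_he(h)c_{y_h}\ge\frac\rho4E-2|e|(R)\ge\frac\rho8E .
\]
This gives $E\le32\mu(K_1m^{-\omega}+2\gamma)/\rho$. The lemma follows because $m>\rho/(1024\mu)$.
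\end{proof}

\begin{proof}[Proof of Theorem \ref{stab}]
A switching vector exists by Lemma \ref{games}. Lemma \ref{key} with $\omega=\gamma=0$ gives i), and also ii) and iii) when $r=1$. Let $r\ge2$. By Lemma \ref{transfer}, we may apply Lemma \ref{key} with $\omega=(r-1)/(1+\eta)$ and $\gamma=0$. A small $\eta>0$ gives ii), and $\eta=0$ gives iii).
\end{proof}

\subsection{Integer weights}
\begin{lem}\label{gap}
If $u_i$ and $u_j$ are integer vectors, $d_i\ge d_j$ and $w_i\ne w_j$, then $\|w_i-w_j\|_1\ge1/(2W_id_i)$.
\end{lem}

\begin{proof}
At least $d_i/W_i$ indices $h$ have $u_i(h)>0$. For each of them some $h'$ satisfies $u_i(h)u_j(h')\ne u_i(h')u_j(h)$, since otherwise $u_j$ would be a multiple of $u_i$. With $e=w_j-w_i$, it follows that
\begin{align*}
\frac{d_i}{W_i}&\le\sum_{h,h'}|u_i(h)u_j(h')-u_i(h')u_j(h)|\\
&=d_id_j\sum_{h,h'}|w_i(h)e(h')-w_i(h')e(h)|\le2d_i^2\|e\|_1 .\qedhere
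\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(Sufficiency) This follows from \eqref{local}.

(Necessity) Suppose that $i$ and $j$ lie in one class, with $w_i\sim_C w_j$, $w_i\ne w_j$ and $d_i\ge d_j$. Choose $\varepsilon'\in(0,1)$ such that
\[
\frac{r+1-\varepsilon'}{r-1-\varepsilon'}\le\frac{r+1}{r-1}+\varepsilon .
\]
In the strongly Diophantine case take $\varepsilon'=0$. Apply Lemma \ref{gap}, and Theorem \ref{stab} with $\mu=W_i/d_i$. For a constant $K'=K'(C,\varepsilon')$ we get
\[
\frac1{2W_id_i}\le K'\Big(\frac{W_i}{d_i}\Big)^{r-\varepsilon'},\qquad\text{that is,}\qquad d_i^{\,r-1-\varepsilon'}\le2K'\,W_i^{\,r+1-\varepsilon'} .
\]
Since $W_i\ge1$, this contradicts \eqref{degree} when $K>(2K')^{1/(r-1-\varepsilon')}$. The statement about almost every game follows from Lemma \ref{games}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rational}]
Sufficiency again follows from \eqref{local}. For necessity, take $i$ and $j$ as in the previous proof. Lemmas \ref{transfer}, \ref{key} and \ref{gap} give
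\[
\frac1{2W_id_i}\le K_2\frac{W_i^2}{d_i^2}+\frac{64W_i}{\rho Qd_i}.
\]
Multiply by $2W_id_i$ and use $W_i^2\le\rho Q/144$. This yields $1\le2K_2W_i^3/d_i+8/9$, so $d_i\le18K_2Q^{3/2}$. Any larger $D_0$ gives a contradiction. The game has finitely many switching vectors, and the hypothesis $W_i\le\sqrt{\rho Q}/12$ admits finitely many values of $W_i$ for each. Fixing one admissible radius for each such case makes $D_0$ depend only on $C$.
\end{proof}

\end{document}
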